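# Fed-Refute: The Sharp Restricted Isometry Threshold for Differentially Private Federated Sparse Basis Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL) with differential privacy (DP), the basis of an $s$-sparse linear model in $p$ dimensions can be recovered from about $\sqrt p$ clients if the design is close to an isometry on sparse vectors. How far this assumption can be relaxed has been open. We give the exact answer for protocols built from Gaussian-noised secure sums. For the restricted isometry constant of order $2s$, the number of clients undergoes a phase transition at
$$\frac{7+4\sqrt2}{17}=0.7445\ldots$$
For each fixed $s\ge2$, $\tilde\Theta(\sqrt p)$ clients are necessary and sufficient below this value. Our algorithm, *Fed-Refute*, attains this even past the bound $1/\sqrt2$ at which $\ell_1$ minimization fails. Above the threshold the answer is $\tilde\Theta(p)$, whatever the queries and however many rounds are used, although a trusted curator needs only $O(\log p)$ clients. We also find the threshold for every order $k\ge 2s$ and every even order $k>s$. The lower bound is unconditional. It rests on a new hybrid argument for adaptive noisy sums that reuse the same clients.

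## 1 Introduction

Many learning problems have far more features $p$ than samples $n$, and are solvable only because the true model is sparse. When each sample belongs to a different client, the set of relevant features, called the *basis*, must be found without collecting the samples. The usual tool in DP-FL is a secure sum with Gaussian noise. The server chooses a function, each client evaluates it locally, and the server learns only the noisy total.

Mulay and Lin (2024) showed that this tool allows basis recovery with $n\ll p$. Their private versions of Orthogonal Matching Pursuit (OMP) use about $\sqrt p$ clients. They assume the Restricted Isometry Property (RIP) of order $s+1$, with a constant of order $1/\sqrt s$, and they leave recovery without RIP as future work. Without privacy, any RIP constant below $1$ at order $2s$ identifies the basis. So how badly conditioned can the design be before private federated recovery with $n\ll p$ becomes impossible?

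In this work we locate that point. For a bound $\zeta$ on the RIP constant of order $2s$, and for fixed sparsity and privacy level, the picture is as follows.

| Range of $\zeta$ | $\ell_1$ minimization | Clients, noisy sums | Clients, trusted curator |
|---|---|---|---|
| $0<\zeta<0.7071\ldots$ | succeeds | $\tilde\Theta(\sqrt p)$ | $O(\log p)$ |
| $0.7071\ldots<\zeta<0.7445\ldots$ | can fail | $\tilde\Theta(\sqrt p)$ | $O(\log p)$ |
| $0.7445\ldots<\zeta<1$ | can fail | $\tilde\Theta(p)$ | $O(\log p)$ |

The last row says that bounded sparse eigenvalues, which are all that a curator needs, give no federated recovery with $n\ll p$. For RIP of order $k=ts$, the threshold is
$$\zeta_{\rm fed}=\frac{1+\theta}{3-\theta},\qquad \theta=\sqrt{1-1/t}.$$

Two ideas lead to this result. The algorithm proposes a complete sparse model and then privately fetches the correlations that could refute it. We show that a long run of wrong but plausible proposals forces $\zeta\ge\zeta_{\rm fed}$. The lower bound hides the basis in a linear relation among features that individually look identical. To analyze it, we extend correlation-based lower bounds, familiar from statistical queries, to fully adaptive noisy sums over one fixed set of clients.

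### 1.1 Related Work

**Central DP sparse learning:** With a trusted curator, sparse regression and basis recovery depend only logarithmically on $p$ (Thakurta and Smith, 2013; Cai, Wang and Zhang, 2021; Gu and Cai, 2026). General multi-party computation can emulate a curator, even with two rounds of shuffling (Beimel et al., 2020). Hence a lower bound must restrict the primitive, as ours does.

**DP-FL compatible sparse learning:** The closest work is that of Mulay and Lin (2024). We keep their deterministic design and their *NoisySMPC* primitive, which is built on secure aggregation (Bonawitz et al., 2017). For one round of shuffling, Zhang et al. (2026) bound the privacy error between $\sqrt{sp}/(n\varepsilon)$ and $\tilde O(p\sqrt s/(n\varepsilon))$, which leaves the exponent of $p$ open. In our model both exponents occur, and the RIP constant decides between them.

**Lower bounds for aggregation:** Cheu and Ullman (2021) use a hybrid argument to prove lower bounds for pan-private and one-round robust shuffle protocols. Our Theorem 5 is modeled on their bound, but their argument does not allow a client to be queried repeatedly. Asi et al. (2026) allow this and prove that selection from Gaussian sums needs $\Omega(\sqrt p)$ clients. Their reduction to local protocols cannot give more than $\tilde O(p^{2/3})$ for our problem (see Section 5).

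**Sharp RIP thresholds:** For $t\ge4/3$, $\ell_1$ minimization succeeds when $\zeta<\theta$, and this is sharp as $s$ grows (Davies and Gribonval, 2009; Cai and Zhang, 2014). Lemma 6 and the non-identifiable design in Appendix E follow the arguments of Cai and Zhang for small orders. Our hard family draws on hidden-correlation problems (Dagan and Shamir, 2018). It also draws on the link between negative spikes and sparse regression (Kelner et al., 2024; Buhai et al., 2024).

Section 2 sets up the model and Section 3 describes the algorithm. Section 4 treats privacy, Section 5 states the main results, and Section 6 sketches their proofs. Complete proofs are in the appendices.

## 2 System Model

Client $i\in[n]$ holds one pair $D_i=(x_i,y_i)$. The $x_i$ are the rows of $X\in\mathbb R^{n\times p}$, and
$$y=X\alpha_*+\epsilon,\qquad \|\alpha_*\|_0\le s,\qquad \|\alpha_*\|\le1 .$$
The basis is $S_*=\operatorname{supp}\alpha_*$. Unmarked norms and inner products are Euclidean. We write $G=X^TX/n$, $\langle f,g\rangle_G=f^TGg$ and $\|f\|_G^2=f^TGf$.

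**Assumption 1 (RIP).** For an integer $k>s$ and some $\zeta\in(0,1)$, every $k$-sparse $f$ satisfies
$$(1-\zeta)\|f\|^2\le\|f\|_G^2\le(1+\zeta)\|f\|^2 .$$
Throughout, $p\ge 2k$, and either $k\ge2s$ or $k$ is even.

**Assumption 2 (Bounded data).** All entries of $X$ and $y$ lie in $[-M,M]$ for a constant $M\ge2$. Also $\|X^T\epsilon/n\|_\infty\le\nu$.

The server knows $s,k,\zeta,M$ and $\nu$. For independent centered sub-Gaussian errors of scale $\sigma_\epsilon$, one can take $\nu=O(\sigma_\epsilon\sqrt{\log p/n})$ with high probability.

**Definition 1 (Noisy-sum protocol).** The server makes an arbitrary finite number $Q$ of queries. For query $r$, it uses its own coins and the earlier answers to choose real functions $\phi_{r,1},\dots,\phi_{r,n}$. It receives
$$Y_r=\sum_{i=1}^n\phi_{r,i}(D_i)+\mathcal N(0,1),$$
with fresh noise. The protocol has *budget* $\mu$ if, for every transcript, every client $i$ and all records $D,D'$,
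$$\sum_{r=1}^Q\big(\phi_{r,i}(D)-\phi_{r,i}(D')\big)^2\le\mu^2 .$$

Vector queries are sequences of scalar queries, and other noise levels are obtained by rescaling. The budget is the quantity tracked by the composition of Gaussian DP (GDP). The definition covers both algorithms of Mulay and Lin, as well as clipped gradient methods accounted by composition. We take $0<\mu\le1$.

**Definition 2 (Client complexity).** Consider the noiseless instances that satisfy Assumptions 1 and 2 and whose nonzero coefficients have magnitude at least $1/s$. Let $n^*$ be the least $n_0$ with the following property. For every $n\ge n_0$, some protocol with budget $\mu$ outputs $S_*$ with probability at least $2/3$ on every such instance.

Finally, put $t=k/s$, $\theta=\sqrt{1-1/t}$, $K=\max\{k,2s\}$, and
$$\zeta_{\rm fed}=\frac{1+\theta}{3-\theta},\qquad
\zeta_{\rm id}=\begin{cases}t/(4-t),&t<2,\\ 1,&t\ge2.\end{cases}$$

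## 3 The *Fed-Refute* Algorithm

**What the server can afford:** Releasing all of $G$ takes about $p^2$ queries, which puts noise of order $p/(n\mu)$ on each entry. Releasing a few columns requires only noise of order $\sqrt p/(n\mu)$. The server therefore keeps a small set $T$ of *fetched* features. It holds a noisy copy $\hat b$ of $X^Ty/n$, and the columns indexed by $T$ of a symmetric noisy copy $\hat G$ of $G$.

**Testing a candidate without its correlations:** A *candidate* is an $s$-sparse vector $\beta$ with $\|\beta\|\le1$. Split it as $\beta=u+v$, with $u$ supported in $T$ and $v$ outside $T$. We call $v$ the *fresh part*.

The server cannot evaluate $\|v\|_G^2$. However, if $\beta$ were the true model, then $Gv$ would be close to $\hat b-\hat Gu$, which the server knows. It can check whether the resulting value of $\|v\|_G^2$ is compatible with RIP.

**Definition 3 (Plausible candidate).** A candidate is *plausible* at tolerance $\eta$ if it passes three tests.

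- **(P1)** $|f^T(\hat b-\hat G\beta)|\le\eta\|f\|$ for all $K$-sparse $f$ supported in $T$.
- **(P2)** $|f^T(\hat b-\hat Gu)|\le(3\|v\|+\eta)\|f\|$ for all $K$-sparse $f$.
- **(P3)** For all $f$ supported in $T$ such that $g=v+f$ is $k$-sparse,
$$v^T(\hat b-\hat Gu)+2f^T\hat Gv+f^T\hat Gf\ \ge\ (1-\zeta)\|g\|^2-\eta\big(\|v\|+\|g\|^2\big).$$

All three tests use only $\hat b$ and the fetched columns.

**Algorithm 1: *Fed-Refute***

*Parameters:* a positive integer $A$, the absolute constant $C_0\ge1$ of Lemma 7, and
$$R=A\lceil\log_2n\rceil+1,\qquad \sigma=\frac{2M^2\sqrt{(sR+1)p}}{n\mu},\qquad \eta=C_0\sqrt K\big(\nu+\sigma\sqrt{\log p}\big).$$

1. Obtain $\hat b=X^Ty/n+\mathcal N(0,\sigma^2I)$ by noisy sums. Set $T=\emptyset$.
2. Repeat at most $R$ times:
   - (a) Choose any plausible candidate $\beta$. If there is none, output $0$.
   - (b) If its fresh part has norm at most $A\eta$, output $\hat\alpha=\beta$ and stop.
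   - (c) Obtain the columns of $G$ indexed by $\operatorname{supp}\beta\setminus T$, with $\mathcal N(0,\sigma^2)$ noise on each entry. No entry or its transpose is requested twice. Add these indices to $T$.
3. If the loop ends without an output, output $0$.

*Remark:* Any measurable selection rule works in step 2(a). Clients only compute products of their own entries. The server's search is exponential in $s$ if done by enumeration, and we make no claim about its running time.

## 4 Privacy Analysis

**Theorem 1 (Privacy).** *Fed-Refute is a noisy-sum protocol with budget $\mu$, and it is $\mu$-GDP.*

*Proof.* The algorithm makes at most $(sR+1)p$ scalar queries. Each is a sum of products in $[-M^2,M^2]$, with noise of standard deviation $n\sigma$. Each therefore uses at most $(2M^2/(n\sigma))^2=\mu^2/((sR+1)p)$ of the squared budget.

A Gaussian mechanism whose sensitivity is $\mu_j$ times its noise level is $\mu_j$-GDP. An adaptive composition of such mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP (Dong, Roth and Su, 2019, Theorem 2.7 and Corollary 3.3). The rest of the algorithm is post-processing. ∎

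## 5 Accuracy and Limits of Private Sparse Basis Recovery

Our main result is the following phase diagram. Here $\tilde\Theta$ hides factors polylogarithmic in $p/\mu$.

**Theorem 2 (Phase transition).** *Fix $s\ge2$, $k$, $\zeta$ and $M$, and let $p\to\infty$.*

1. *If $\zeta<\min\{\zeta_{\rm fed},\zeta_{\rm id}\}$, then $n^*=\tilde\Theta(\sqrt p/\mu)$.*
2. *If $\zeta_{\rm fed}<\zeta<\zeta_{\rm id}$, then $n^*=\tilde\Theta(p/\mu)$.*
3. *If $\zeta>\zeta_{\rm id}$, then the basis is not identifiable and $n^*=\infty$.*

*The second range is nonempty exactly when $k/s>(1+\sqrt5)/2$.*

*Remark (Comparison with $\ell_1$ minimization):* We have $\zeta_{\rm fed}-\theta=(1-\theta)^2/(3-\theta)>0$. In terms of the condition number $(1+\zeta)/(1-\zeta)$, our threshold is $2/(1-\theta)$. This is the $\ell_1$ threshold $(1+\theta)/(1-\theta)$ plus exactly one.

*Remark (Comparison with a curator):* In the first two ranges, Lemma 6 shows that the squared loss of a candidate $\beta$ is comparable to $\|\beta-\alpha_*\|^2$. The exponential mechanism (McSherry and Talwar, 2007), run on a grid of candidates, then recovers the basis with $\varepsilon$-DP from $O(\mathrm{poly}(s)\log p/\varepsilon)$ clients. So the transition at $\zeta_{\rm fed}$ is caused by the federated access to the data.

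The next two theorems give the two sides quantitatively.

**Theorem 3 (Sparse recovery by *Fed-Refute*).** *Suppose Assumptions 1 and 2 hold with $\zeta<\min\{\zeta_{\rm fed},\zeta_{\rm id}\}$. There are constants $A$ and $C$ such that, with probability at least $1-1/p$,*
$$\|\hat\alpha-\alpha_*\|\le C\left(\sqrt s\,\nu+\frac{s\sqrt{p\log p\,\log n}}{n\mu}\right).$$
*If every nonzero coefficient exceeds twice this bound in magnitude, then thresholding $\hat\alpha$ at the bound returns $S_*$.*

*The constants depend only on $s,k,\zeta,M$. If $t=k/s$ is an integer, they depend only on $t,\zeta,M$, and they are polynomial in $1/(\zeta_{\rm fed}-\zeta)$.*

With sub-Gaussian errors, the first term is the usual non-private rate $\sigma_\epsilon\sqrt{s\log p/n}$.

**Theorem 4 (Failure above the threshold).** *There are absolute constants $c,C>0$ such that the following holds. Let $s\ge2$, $k\ge4s/3$, $p\ge20s^2$ and $\zeta>\zeta_{\rm fed}$, and suppose that*
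$$\frac{Ck^2\log p}{(\zeta-\zeta_{\rm fed})^2}\le n\le\frac{cp}{\mu\sqrt s}.$$
*Take any protocol with budget $\mu$ that outputs at most $s$ indices. There is a noiseless instance satisfying Assumptions 1 and 2, with $s$ coefficients equal to $1/\sqrt s$, on which the output misses $S_*$ entirely with probability at least $2/3$.*

The lower limit on $n$ serves only to ensure that our random designs satisfy RIP. For integer $t$, Theorems 3 and 4 show that the jump persists when $s$ grows as a small power of $p$.

Theorem 4 follows from a general bound. We write $Pf$ for the mean of $f$ under $P$. We write $\Pi(P^n)$ for the law of the server's coins and transcript when the clients hold independent samples from $P$.

**Theorem 5 (Hybrid bound for adaptive noisy sums).** *Let $(P_S)$ be a finite family of distributions on a finite set of records. Let $S$ be a uniformly random index, and put $\bar P=\mathbb E_SP_S$. Suppose that some distribution $U$ satisfies*
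$$\operatorname{Var}_S(P_Sf)\le\gamma^2\,Uf^2\quad\text{for all real functions } f. \tag{1}$$
*Then every noisy-sum protocol with budget $\mu\le1$ satisfies, for an absolute constant $C$,*
$$\mathbb E_S\,d_{\rm TV}\big(\Pi(P_S^n),\Pi(\bar P^n)\big)\le C\sqrt{n\mu\gamma}.$$

*Remark (Why a new argument is needed):* Asi et al. (2026) reveal each client's noisy share and then apply a bound for local protocols. Each client is then left with squared budget $n\mu^2$, enough to send about $n\mu^2$ coordinates with constant noise. Random subsets of this size reveal all pairwise correlations once $n^3\mu^4\gg p^2\log p$. That route therefore cannot prove Theorem 4.

Theorem 5 also applies beyond regression. Parities on $d$ bits satisfy (1) with $\gamma=2^{-d/2}$. Learning them from noisy sums, for instance by private gradient descent, thus needs $\Omega(2^{d/2}/\mu)$ clients.

## 6 Proof Sketch of Theorems 3 and 4

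A plausible candidate with a small fresh part is close to $\alpha_*$. It therefore suffices to show that few candidates have fresh parts of any given size.

By (P1), the residual of each candidate is orthogonal to all earlier features. From a long run we can thus extract $t$ candidates in a nearly symmetric configuration. We apply the upper RIP bound to the sum of their fresh parts, and we apply test (P3) to a combination built from that sum. All unknown correlations cancel, and what remains is $\zeta\ge\zeta_{\rm fed}$.

For the lower bound, take $x_j\propto z_j+\xi/\sqrt k$ and $y\propto\xi$. The $z_j$ are independent except that $\sum_{j\in S_*}z_j=0$. Every feature has the same correlation with $y$, and only the hidden relation marks the basis. The covariance has RIP constant at most $\zeta_{\rm fed}$, and (1) holds with $\gamma=O(\sqrt s/p)$.

In Theorem 5, the difficulty is that the other clients' data can steer the queries toward $S$. We split the noise into two independent halves. The first half defines a cutoff that discards runs in which the queries correlate with $S$. The second half hides the change of one client's distribution. Gaussian concentration shows that a cutoff defined by one half also controls the other.

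## 7 Conclusion

We have determined the RIP constant at which private federated basis recovery ceases to be possible with far fewer clients than features. It lies strictly beyond the range of $\ell_1$ minimization. For $k/s$ above the golden ratio, it lies strictly inside the range of identifiability.

Our results do not cover the critical values of $\zeta$, odd orders $k<2s$, or the optimal dependence on $s$. The lower bound concerns Definition 1, and does not address other noise laws or accounting that relies on secret subsampling.

## A Useful Results for the Accuracy of *Fed-Refute*

In Appendices A and B we assume $\zeta<\zeta_{\rm id}$ and put $\lambda_0=1-\zeta/\zeta_{\rm id}>0$.

**Lemma 6.** *Every $K$-sparse $f$ satisfies $\|f\|_G\le2\|f\|$. Every $2s$-sparse $d$ satisfies $\|d\|_G^2\ge\lambda_0\|d\|^2$.*

*Proof.* For the first claim, split $f$ into two disjoint $k$-sparse parts. The second claim is Assumption 1 when $k\ge2s$.

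Now let $k<2s$ be even. Write $\|d\|_G^2=a+o$, where $a=\sum_jG_{jj}d_j^2$. Fix $2s$ indices containing $\operatorname{supp}d$, and choose among them two random disjoint sets $I,J$ of size $k/2$. Averaging the lower RIP bound for $d_I+d_J$ and the upper RIP bound for $d_I-d_J$ gives
$$a+\frac{k-1}{2s-1}\,o\ge(1-\zeta)\|d\|^2,\qquad a-\frac{o}{2s-1}\le(1+\zeta)\|d\|^2 .$$
Take $2/t$ times the first inequality minus $(2/t-1)$ times the second. This gives $a+o\ge(1-\zeta(4/t-1))\|d\|^2$. ∎

No entry is requested twice, so we may draw all the noise in advance. Thus $\hat G=G+E$, where $E$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. Put $e=\hat b-G\alpha_*$.

**Lemma 7.** *For a suitable absolute constant $C_0$, with probability at least $1-1/p$, all $K$-sparse $f,g$ satisfy*
$$|f^TEg|\le\tfrac\eta2\|f\|\|g\|,\qquad |f^Te|\le\tfrac\eta2\|f\| .$$

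*Proof.* For fixed unit vectors, $f^TEg$ is a centered Gaussian with variance at most $2\sigma^2$. Take a $1/4$-net of size at most $9^K$ in the unit sphere on each support. The supremum is at most twice the maximum over these nets. A union bound over at most $(9p)^{2K}$ pairs bounds it by $O(\sigma\sqrt{K\log p})$.

For the second claim, use $|f^Te|\le\sqrt K\|f\|\|e\|_\infty$ and $\|e\|_\infty\le\nu+O(\sigma\sqrt{\log p})$. ∎

From now on we work on this event, which does not depend on the server's choices.

**Lemma 8.** *For every $T$, the true model $\alpha_*$ is plausible. If $\beta=u+v$ is plausible and $d=\beta-\alpha_*$, then:*

1. $|\langle f,d\rangle_G|\le2\eta\|f\|$ *for all $K$-sparse $f$ supported in $T$.*
2. $\|d\|\le\|v\|+(3\|v\|+2\eta)/\lambda_0$.
3. *For every $k$-sparse $g$ that agrees with $\beta$ outside $T$,*
$$\|g\|_G^2-\langle v,d\rangle_G\ge(1-\zeta)\|g\|^2-2\eta\big(\|v\|+\|g\|^2\big).$$

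*Proof.* For any $K$-sparse $f$, and any $K$-sparse $w$ with $\|w\|\le1$, Lemma 7 gives
$$\big|f^T(\hat b-\hat Gw)-\langle f,\alpha_*-w\rangle_G\big|\le\eta\|f\| . \tag{2}$$

Taking $w=\beta$ shows that $\alpha_*$ passes (P1), and that (P1) implies part 1.

Taking $w=u$ and using $|\langle f,v\rangle_G|\le2\sqrt2\,\|f\|\|v\|$ shows that $\alpha_*$ passes (P2). For a plausible $\beta$, apply (P2) and (2) with $f=\alpha_*-u$. Lemma 6 gives $\lambda_0\|f\|^2\le(3\|v\|+2\eta)\|f\|$, which proves part 2.

Finally, $\alpha_*-u=v-d$. So the left side of (P3) differs from $\|g\|_G^2-\langle v,d\rangle_G$ by at most
$$\eta\|v\|+\tfrac\eta2\big(2\|f\|\|v\|+\|f\|^2\big)\le\eta\big(\|v\|+\|g\|^2\big),$$
where we used $f\perp v$. This proves part 3. With $d=0$ and Assumption 1, it also shows that $\alpha_*$ passes (P3). ∎

## B Proof of Main Theorem 3

Let $\beta_j$ be the candidate of round $j$, and let $T_j$ be the fetched set at the start of that round. Let $v_j$ be the fresh part of $\beta_j$, and put
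$$d_j=\beta_j-\alpha_*,\qquad r_j=\langle v_j,d_j\rangle_G .$$
For $i<j$ we have $\operatorname{supp}\beta_i\subseteq T_j$. In particular, the $v_j$ have disjoint supports. Call a round *unsuccessful* if $\|v_j\|>A\eta$.

**Proposition 9.** *Let $\zeta<\zeta_{\rm fed}$, and let $A$ be a sufficiently large constant, depending on the parameters as in Theorem 3. For every $\rho\in(0,1]$, at most $A$ unsuccessful rounds have $\rho<\|v_j\|\le2\rho$.*

This implies Theorem 3. A plausible candidate always exists, by Lemma 8. Since $\eta\ge1/n$, unsuccessful rounds have $1/n<\|v_j\|\le1$, and this range is covered by $\lceil\log_2n\rceil$ dyadic intervals. So at most $R-1$ rounds are unsuccessful, and the algorithm stops in step 2(b). Lemma 8(2) then gives $\|\hat\alpha-\alpha_*\|=O(A\eta/\lambda_0)$, which is the stated bound.

To prove the proposition, fix a large integer $N$ and take $A\ge2N$. Suppose that more than $A$ unsuccessful rounds lie in the interval, and consider only those rounds. Then $\eta\le\rho/N$, and $\|d_j\|=O(\rho)$ by Lemma 8(2).

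Hidden constants below never depend on $N$, $A$ or $\rho$. We write $a\doteq b$ for $a-b=O(\rho^2/N)$. Parts 1 and 3 of Lemma 8 become the following.

- **(O)** If $f$ is $K$-sparse, supported in $T_j$, and has norm $O(\rho)$, then $\langle f,d_j\rangle_G\doteq0$.
- **(L)** If $g$ is $k$-sparse, agrees with $\beta_j$ outside $T_j$, and has norm $O(\rho)$, then
$$\|g\|_G^2-r_j\ge(1-\zeta)\|g\|^2-O(\rho^2/N).$$

Put $c=t(1-\theta)^2=(1-\theta)/(1+\theta)$. We will show that, once $A$ is large enough in terms of $N$,
$$(1-\zeta)(1+c)\le(1+\zeta)\,c+O(N^{-1/2}). \tag{3}$$
This says that $\zeta\ge1/(1+2c)-O(N^{-1/2})$. Since $1/(1+2c)=\zeta_{\rm fed}$, it is a contradiction for large $N$.

### B.1 Case A: $t$ is an integer

Here $t\ge2$ and $\lambda_0>1-\zeta_{\rm fed}$, so hidden constants depend only on $t$.

**Step 1: Equalizing three numbers.** Give the first round the label $0$. The numbers $\|v_j\|^2$, $r_j$ and $\langle d_0,d_j\rangle_G$ are all $O(\rho^2)$. Let $A$ be a large multiple of $N^4$. By pigeonhole there are $2N$ later rounds, relabeled $1,\dots,2N$ in order, with
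$$\|v_j\|^2\doteq V,\qquad r_j\doteq r,\qquad \langle d_0,d_j\rangle_G\doteq\Gamma$$
for common values $V\ge\rho^2$, $r$ and $\Gamma$.

For $i<j$, the vectors $d_i-d_0$, $d_j-d_0-v_j$ and $v_i$ are $2s$-sparse and supported in $T_j$. So (O) gives
$$\langle d_i,d_j\rangle_G\doteq\Gamma,\qquad \|d_j\|_G^2\doteq\Gamma+r,\qquad \langle v_i,d_j\rangle_G\doteq0 . \tag{4}$$
Also $\langle v_j,\beta_i\rangle=0$ for $i<j$.

**Step 2: Removing the remaining cross terms.** We claim that for each $j\le N$,
$$\sum_{1\le i<j}\Big(\langle v_i,\beta_j\rangle^2+\langle v_j,d_i\rangle_G^2\Big)=O(\rho^4). \tag{5}$$

For the first term, $\langle v_i,\beta_j\rangle=\langle v_i,\beta_j-\beta_0\rangle$. The $v_i$ are orthogonal and $\|\beta_j-\beta_0\|=O(\rho)$, so Bessel's inequality applies.

For the second term, put $z_i=d_i-d_{N+i}$ for $i\le N$. By (4), the matrix $(\langle z_i,z_{i'}\rangle_G)$ equals $2rI$ up to entrywise error $O(\rho^2/N)$. Its operator norm is therefore $O(\rho^2)$, and $\sum_i\langle v_j,z_i\rangle_G^2=O(\rho^4)$. By (4) again, $\langle v_j,z_i\rangle_G\doteq\langle v_j,d_i\rangle_G$. This proves (5).

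Choose $t$ of the rounds $1,\dots,N$ at random. The terms of (5) over the chosen pairs have expected sum $O(\rho^4/N)$. Fix a choice that achieves this bound, and relabel it $1,\dots,t$ in order. Writing $\approx$ for equality up to $O(\rho^2/\sqrt N)$, we have for all $i,j\le t$
$$\langle v_i,d_j\rangle_G\approx r\,\mathbf 1_{i=j},\qquad \langle d_i,d_j\rangle_G\approx\Gamma+r\,\mathbf 1_{i=j},\qquad \langle v_i,\beta_j\rangle\approx V\,\mathbf 1_{i=j}. \tag{6}$$

**Step 3: The test vector.** Let $a_t=\theta$, and let $a_i=-\theta/(t-1)$ for $i<t$. Then $\sum a_i=0$ and $\sum a_i^2=1$. Define
$$f=\sum_iv_i,\qquad h=\sum_ia_i\beta_i=\sum_ia_id_i,\qquad g=(1-\theta)f+h .$$
Both $f$ and $g$ are $k$-sparse with norm $O(\rho)$. Outside $T_t$, the vector $g$ equals $(1-\theta)v_t+\theta v_t=v_t$. So (L) applies to $g$ in round $t$.

By (6), $\langle f,h\rangle_G\approx0$ and $\|h\|_G^2\approx r$. With the upper RIP bound, this gives
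$$\|g\|_G^2-r_t\approx(1-\theta)^2\|f\|_G^2\le(1+\zeta)(1-\theta)^2\|f\|^2\approx(1+\zeta)\,cV .$$
Also by (6), $\langle g,v_i\rangle\approx(1-\theta+a_i)V$. Bessel's inequality gives
$$\|g\|^2\ge\sum_i\frac{\langle g,v_i\rangle^2}{\|v_i\|^2}\approx V\sum_i(1-\theta+a_i)^2=(c+1)V .$$
Substituting both estimates into (L) proves (3). It suffices to take $N=O((\zeta_{\rm fed}-\zeta)^{-2})$ and $A=O(N^4)$.

### B.2 Case B: general $k>s$

Hidden constants may now depend on $s$, $k$ and $\zeta$. We use the sunflower lemma of Erdős and Rado (1960): every sufficiently large family of distinct sets of size at most $s$ contains any prescribed number of sets whose pairwise intersections all equal one set $J$.

**Step 1: Extracting a sunflower.** The supports of the candidates are distinct, since each contains an index absent from all earlier ones. Pass to a large sunflower with core $J$. Drop its first member, so that $J\subseteq T_j$ for all remaining $j$.

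Let $q_j$ be the part of $\beta_j$ outside $J$. The $q_j$ have disjoint supports, and $q_j$ agrees with $\beta_j$ outside $T_j$. For any other member $i$ of the sunflower,
$$\rho<\|v_j\|\le\|q_j\|\le\|\beta_j-\beta_i\|=O(\rho).$$

The restrictions $(\beta_j)_J$ lie in a ball of radius $O(\rho)$ in at most $s$ dimensions. By pigeonhole, we may assume that they all lie within $\rho/N$ of one of them, say $u$. Put $w=\alpha_*-u$. Then $\|w\|=O(\rho)$, and $d_j=q_j-w$ up to a vector on $J$ of norm at most $\rho/N$.

A second pigeonhole step leaves $N+1$ rounds on which $\langle q_j,w\rangle_G\doteq W$ for a common $W$, and on which the norms $\|q_j\|_1$ agree within $\rho/N$. Label them $1,\dots,N,\diamond$ in order.

Apply (O) to $q_i$ in a later round $j$, and to $q_\diamond-v_\diamond$ in round $\diamond$. This gives
$$\langle q_i,q_j\rangle_G\doteq W\quad(i\ne j),\qquad r_\diamond\doteq\|q_\diamond\|_G^2-W .$$
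Let $\bar q=N^{-1}\sum_{i\le N}q_i$ and $\Lambda=\|\bar q\|_1$. Then $\rho\le\Lambda=O(\rho)$, and
$$\|\bar q\|^2\doteq0,\qquad \|\bar q\|_G^2\doteq\langle\bar q,q_\diamond\rangle_G\doteq W,\qquad \|q_\diamond\|^2\ge\|q_\diamond\|_1^2/s\doteq\Lambda^2/s .$$

**Step 2: Sparsifying $\bar q$.** We use Maurey's empirical method. Let $\xi$ equal $\Lambda\operatorname{sign}(\bar q_l)$ times the $l$-th unit vector with probability $|\bar q_l|/\Lambda$. Then $\mathbb E\xi=\bar q$.

Let $\xi_m$ be the average of $m$ independent copies of $\xi$, and put $\mathcal V=\mathbb E\|\xi-\bar q\|_G^2$. The vector $\xi_m$ is $m$-sparse and supported in $T_\diamond$, and its support is disjoint from that of $q_\diamond$. Moreover,
$$\mathbb E\|\xi_m\|_G^2\doteq W+\mathcal V/m,\qquad \mathbb E\|\xi_m\|^2\doteq\Lambda^2/m .$$
The upper RIP bound for $\xi_k$ yields
$$kW+\mathcal V\le(1+\zeta)\Lambda^2+O(\rho^2/N). \tag{7}$$

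**Step 3: The test vector.** Let $a=\theta/(1+\theta)$, so that $(1-a)^2=a^2k/(k-s)$. Apply (L) in round $\diamond$ to $g=q_\diamond-a\,\xi_{k-s}$, and take expectations. On one side,
$$\mathbb E\|g\|_G^2-r_\diamond\doteq(1-a)^2W+\frac{a^2\mathcal V}{k-s}=\frac{a^2}{k-s}\,(kW+\mathcal V).$$
On the other side,
$$\mathbb E\|g\|^2\ge\Lambda^2\Big(\frac1s+\frac{a^2}{k-s}\Big)-O(\rho^2/N).$$
With (7), we obtain $(1-\zeta)\big(1+(t-1)/a^2\big)\le1+\zeta+O(1/N)$. Since $(t-1)/a^2=1/c$, this is (3). Proposition 9 and Theorem 3 follow. ∎

## C Proof of Theorem 5

**Step 1: Splitting the noise.** It suffices to prove the bound with the server's coins fixed. Subtract from each $\phi_{r,i}$ its value at a fixed record, and multiply all answers by $\sqrt2$. The transcript then satisfies
$$Y=\sum_i\Phi_i^Y(D_i)+Z+Z' ,$$
where $Z,Z'$ are independent standard Gaussian vectors in $\mathbb R^Q$. The $r$-th coordinate of $\Phi_i^Y(D)$ depends on $Y$ only through $Y_1,\dots,Y_{r-1}$. The budget gives $\|\Phi_i^Y(D)\|\le\bar\mu:=\sqrt2\mu$.

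Put $\mathcal L(w,\phi)=\exp(\langle w,\phi\rangle-\|\phi\|^2/2)$, and let $\varphi$ be the standard Gaussian density. We use three facts.

- **(a)** Given the data, $(Y,Z)$ has density $\varphi(Z)\,\varphi\big(Y-Z-\sum_l\Phi_l^Y(D_l)\big)$. This follows by conditioning one coordinate at a time.
- **(b)** $Z-Z'$ is independent of $(Y,Z+Z')$, because $Y$ is determined by the data and $Z+Z'$.
- **(c)** For a fixed record $D$ and real $a$, $\mathbb E\,\mathcal L(Z,a\Phi_i^Y(D))=1$. Indeed, each coordinate of $\Phi_i^Y(D)$ is determined before the corresponding coordinate of $Z$ is drawn.

**Step 2: A potential.** Fix $S$, and put $P^\tau=(1-\tau)\bar P+\tau P_S$ for $\tau\in[0,1]$. For a transcript $Y$ and $w\in\mathbb R^Q$, define
$$A_i^{(r)}(w)=\sum_D(P_S-\bar P)(D)\,\mathcal L\big(w,\Phi_i^Y(D)\big)\,\Phi_i^Y(D)^{\otimes r},$$
$$B_i^\tau(w)=\sum_DP^\tau(D)\,\mathcal L\big(w,\Phi_i^Y(D)\big).$$
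With Euclidean norms on tensors, set
$$a_i(w)=\sum_{r\ge0}3^{-r}\|A_i^{(r)}(w)\|,\qquad H_i(w)=\frac{a_i(w)}{B_i^0(w)}+\frac{a_i(w)}{B_i^1(w)},\qquad H(Y,w)=\sum_iH_i(w).$$
The series converges because $\bar\mu<3$.

We have $\mathcal L(w+z,\phi)=\mathcal L(w,\phi)e^{\langle z,\phi\rangle}$. Expanding the exponential gives
$$\|A_i^{(r)}(w+z)\|\le\sum_{l\ge0}\frac{\|z\|^l}{l!}\,\|A_i^{(r+l)}(w)\| .$$
Hence $a_i(w+z)\le e^{3\|z\|}a_i(w)$. Also $B_i^\tau(w+z)\ge e^{-\bar\mu\|z\|}B_i^\tau(w)$. Therefore
$$H_i(w+z)\le e^{5\|z\|}H_i(w), \tag{8}$$
and the same bound holds for $H(Y,\cdot)$.

**Step 3: The potential is small under $\bar P^n$.** Let $\mathbb E_\tau$ denote expectation when the data are drawn from $(P^\tau)^n$. Under $\mathbb E_0$, the law of $(Y,Z)$ does not depend on $S$.

For a fixed record $D$, abbreviate $\mathcal L=\mathcal L(Z,\Phi_i^Y(D))$. Fact (c) with $a=1,2,-2$ gives
$$\mathbb E_0\mathcal L^2\le e^{\bar\mu^2},\qquad \mathbb E_0(\mathcal L-1)^2\le e^{\bar\mu^2}-1,\qquad \mathbb E_0\mathcal L^{-2}\le e^{3\bar\mu^2}.$$
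Apply (1) to each coordinate of $A_i^{(r)}(Z)$, with $(Y,Z)$ fixed, and then take $\mathbb E_0$. For $r=0$, first replace $\mathcal L$ by $\mathcal L-1$, which is allowed because $P_S-\bar P$ has total mass zero. We obtain
$$\mathbb E_S\mathbb E_0\|A_i^{(0)}(Z)\|^2\le\gamma^2(e^{\bar\mu^2}-1),\qquad \mathbb E_S\mathbb E_0\|A_i^{(r)}(Z)\|^2\le\gamma^2\bar\mu^{2r}e^{\bar\mu^2}\quad(r\ge1).$$

By Minkowski's inequality, $\mathbb E_S\mathbb E_0\,a_i(Z)^2=O(\gamma^2\mu^2)$. By Jensen's inequality, $\mathbb E_0\,B_i^\tau(Z)^{-2}\le e^{3\bar\mu^2}$. Cauchy–Schwarz now gives
$$\mathbb E_S\mathbb E_0\,H(Y,Z)=O(n\mu\gamma). \tag{9}$$

**Step 4: Interpolation with a cutoff.** Fix $S$, a level $h>0$, and a test $\psi(Y)\in[0,1]$. Put
$$\chi=\mathbf 1\{H(Y,Z)\le h\},\qquad F(\tau)=\mathbb E_\tau[\psi\chi].$$
The function $F$ is a polynomial in $\tau$. Define
$$Z_i'=Y-Z-\sum_{l\ne i}\Phi_l^Y(D_l)=Z'+\Phi_i^Y(D_i).$$

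By (a), the density of $(Y,Z)$ given the data is $\varphi(Z)\,\varphi(Z_i')\,\mathcal L(Z_i',\Phi_i^Y(D_i))$. For fixed $(Y,Z)$, only the last factor involves $D_i$. Averaging this factor over $D_i\sim P^\tau$ gives $B_i^\tau(Z_i')$, whose derivative in $\tau$ is $A_i^{(0)}(Z_i')$. The product rule yields
$$F'(\tau)=\sum_i\mathbb E_\tau\left[\psi\chi\,\frac{A_i^{(0)}(Z_i')}{B_i^\tau(Z_i')}\right].$$
Since $B_i^\tau\ge\min\{B_i^0,B_i^1\}$, the $i$-th ratio is at most $H_i(Z_i')$ in absolute value. Since $\|Z_i'-Z'\|\le\sqrt2$, inequality (8) gives
$$|F'(\tau)|\le e^{5\sqrt2}\,\mathbb E_\tau\big[\chi\,H(Y,Z')\big]. \tag{10}$$

**Step 5: Passing from one half of the noise to the other.** Condition on $Y$ and $\bar Z=(Z+Z')/2$. By (b), $Z=\bar Z+\Delta$ and $Z'=\bar Z-\Delta$, with $\Delta\sim\mathcal N(0,I/2)$.

By (8), $H(Y,\cdot)$ is either identically zero or everywhere positive. The first case contributes nothing to (10). In the second case, the function
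$$g(\Delta)=\log H(Y,\bar Z-\Delta)-\log H(Y,\bar Z+\Delta)$$
is $10$-Lipschitz. It is odd, so its mean is zero.

An $L$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb Ee^{g-\mathbb Eg}\le e^{L^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Here this gives $\mathbb Ee^{g(\Delta)}\le e^{25}$. Since $\chi\,H(Y,Z')\le h\,e^{g(\Delta)}$, inequality (10) yields $|F'(\tau)|=O(h)$.

By Markov's inequality,
$$\mathbb E_0\psi\le F(0)+\frac{\mathbb E_0H(Y,Z)}h\le\mathbb E_1\psi+O(h)+\frac{\mathbb E_0H(Y,Z)}h .$$
Take the supremum over $\psi$, average over $S$, and use (9) with $h=\sqrt{n\mu\gamma}$. ∎

## D Proof of Main Theorem 4

**The family.** Let $m=\lfloor p/s\rfloor$, and fix $s$ disjoint blocks of $m$ indices. The random set $S$ contains one independent uniform index from each block.

Put $q=\lceil s/2\rceil/s\in[1/2,2/3]$. Under $U$, let $\xi$ be a uniform sign. Let $z_1,\dots,z_p$ be independent of $\xi$ and of each other, with
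$$z_j=\sqrt{(1-q)/q}\ \text{ with probability } q,\qquad z_j=-\sqrt{q/(1-q)}\ \text{ otherwise.}$$
Each $z_j$ has mean $0$ and variance $1$, and $|z_j|\le\sqrt2$.

Let $P_S$ be $U$ conditioned on $\sum_{j\in S}z_j=0$. This is the event that exactly $qs$ of these variables are positive. Since $qs$ is the mode of $\mathrm{Bin}(s,q)$, the event has probability at least $1/(s+1)$. By symmetry, the conditioning preserves the marginal of each $z_j$. Because the sum vanishes, distinct indices in $S$ have covariance $-1/(s-1)$.

With $\lambda=2/(3-\theta)<1$, the record is
$$x_j=\sqrt\lambda\,\big(z_j+\xi/\sqrt k\big),\qquad y=\sqrt{\lambda/t}\;\xi .$$
This map does not depend on $S$. All entries lie in $[-2,2]$, because $k\ge3$. Under $P_S$ we have $y=\langle x,\alpha_*\rangle$ exactly, with $\alpha_*=\mathbf 1_S/\sqrt s$.

**Lemma 10.** *Let $t\ge4/3$. Every $k\times k$ principal submatrix of $\Sigma=P_S[xx^T]$ has its eigenvalues in $[1-\zeta_{\rm fed},\,1+\zeta_{\rm fed}]$.*

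*Proof.* We have $\Sigma/\lambda=\Sigma_z+\mathbf 1\mathbf 1^T/k$. The matrix $\Sigma_z$ is the identity outside $S$, and equals $\frac s{s-1}(I-\mathbf 1\mathbf 1^T/s)$ on $S$. Fix a set $J$ of $k$ indices, and let $r=|J\cap S|$.

*Upper bound.* On vectors that sum to zero on $J\cap S$ and on $J\setminus S$, the eigenvalues of $\Sigma_{JJ}/\lambda$ are $s/(s-1)\le2$ and $1$. The orthogonal complement is spanned by the indicators of these two sets. There $(\Sigma_z)_{JJ}$ has the eigenvalue $1$ and, when $r\ge1$, the eigenvalue $(s-r)/(s-1)\le1$. The rank-one term adds at most $1$. So all eigenvalues are at most $2$.

*Lower bound.* We have
$$\Sigma_{JJ}/\lambda\succeq I+\mathbf 1_J\mathbf 1_J^T/k-\mathbf 1_{J\cap S}\mathbf 1_{J\cap S}^T/s .$$
Put $\omega=r/s\in[0,1]$. The nonzero eigenvalues of the last two terms together are roots of
$$\pi(x)=x^2-(1-\omega)x-(\omega-\omega^2/t).$$
Here $\pi(0)\le0$. Since $1/t=1-\theta^2$ and $\theta\ge1/2$,
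$$\pi(-\theta)=(1-\omega)(1+\theta)\big(\theta-\omega(1-\theta)\big)\ge0 .$$
So both roots are at least $-\theta$.

The eigenvalues of $\Sigma_{JJ}$ thus lie in $[\lambda(1-\theta),\,2\lambda]$, which is the claimed interval. ∎

By Hoeffding's inequality and a union bound, with probability at least $1-1/p$,
$$|f^T(G-\Sigma)f|\le O\big(k\sqrt{\log p/n}\big)\,\|f\|^2\quad\text{for all $k$-sparse } f. \tag{11}$$
With the lower limit on $n$ in Theorem 4, the sample then satisfies Assumption 1.

**Lemma 11.** *If $m\ge s$, this family satisfies (1) with $\gamma^2=13/(sm^2)$.*

*Proof.* The products $z_J=\prod_{j\in J}z_j$ are orthonormal under $U$. By symmetry,
$$\frac{dP_S}{dU}=\sum_{J\subseteq S}c_{|J|}z_J,\qquad c_0=1,\quad c_1=0,\quad c_2=-\frac1{s-1}.$$
Put $w_r=\binom sr c_r^2$. Then $w_2\le1$. The density has squared norm at most $s+1$, so Parseval's identity gives $\sum_{r\ge3}w_r\le s$.

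Given $f$, write $\hat f(J)=U[fz_J]$. For $B\subseteq[s]$, let $S_B$ be the part of $S$ in the blocks indexed by $B$. Then
$$P_Sf=\sum_Bc_{|B|}\hat f(S_B).$$
Let $\pi_B$ be the sum of $\hat f(J)^2$ over the $m^{|B|}$ possible values $J$ of $S_B$. We have $\mathbb E_S\hat f(S_B)^2=m^{-|B|}\pi_B$ and $\sum_B\pi_B\le Uf^2$.

The Efron–Stein inequality bounds a variance by the sum of the expected conditional variances in each independent coordinate. Only terms with $b\in B$ depend on the index chosen in block $b$. Applying Efron–Stein, Minkowski and Cauchy–Schwarz in turn,
$$\operatorname{Var}_S(P_Sf)\le\sum_{b=1}^s\Big(\sum_{B\ni b}|c_{|B|}|\,m^{-|B|/2}\sqrt{\pi_B}\Big)^2\le\sum_{b=1}^s\Big(\sum_{B\ni b}|B|\,c_{|B|}^2\,m^{-|B|}\Big)\Big(\sum_{B\ni b}\frac{\pi_B}{|B|}\Big).$$
The second factors sum over $b$ to at most $Uf^2$. The sequence $r^2m^{-r}$ decreases for $r\ge3$, so each first factor equals
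$$\frac1s\sum_{r\ge2}r^2w_rm^{-r}\le\frac1s\Big(\frac4{m^2}+\frac{9s}{m^3}\Big)\le\frac{13}{sm^2}.\qquad∎$$

**Completing the proof.** Since $m\ge p/(2s)$, we have $\gamma\le8\sqrt s/p$.

Under $\bar P^n$, the output is independent of $S$. It therefore meets $S$ with probability at most $s/m\le1/10$. By Theorem 5, under $P_S^n$ with $S$ random, it meets $S$ with probability at most
$$\frac1{10}+O\Big(\sqrt{n\mu\sqrt s/p}\Big).$$
This is at most $1/4$ when $c$ is small enough.

Condition on the event (11), which has probability at least $1-1/p$. The probability of meeting $S$ is then at most $1/3$. Hence some fixed $S$ and some fixed dataset satisfying Assumptions 1 and 2 have the same property. ∎

## E Proof of Main Theorem 2

**First range.** The upper bound is Theorem 3 with $\nu=0$ and error below $1/(2s)$.

For the lower bound, let $x$ be uniform on $\{\pm1\}^p$, and let $y=x_J$ for a uniform index $J$. The density with respect to the uniform law on $\{\pm1\}^{p+1}$ is $1+yx_J$. By Bessel's inequality, (1) holds with $\gamma=p^{-1/2}$. The covariance is $I$, so (11) gives Assumption 1 once $n$ exceeds a constant multiple of $\log p$.

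Theorem 5 bounds the probability of outputting $\{J\}$ by $1/p+O((n\mu/\sqrt p)^{1/2})$. Conditioning on (11) as in Appendix D gives $n^*=\Omega(\sqrt p/\mu)$. This step is essentially the selection bound of Asi et al. (2026).

**Second range.** In terms of $(1+\zeta)/(1-\zeta)$, the two thresholds are $2/(1-\theta)$ and, for $t<2$, $2/(2-t)$. Thus $\zeta_{\rm fed}<\zeta_{\rm id}$ exactly when $\theta<t-1$. This is equivalent to $t>(1+\sqrt5)/2$. In particular $t>4/3$ in this range, and Theorem 4 gives $n^*=\Omega(p/\mu)$.

For the upper bound, release $X^Ty/n$ and all of $G$ with noise level $\sigma=2M^2(p+1)/(n\mu)$. This takes at most $(p+1)^2$ queries, so the budget is $\mu$. Define $\eta$ from this $\sigma$ as in Algorithm 1, and output any plausible candidate for $T=[p]$. Its fresh part is zero, so Lemma 8(2) bounds its error by
$$2\eta/\lambda_0=O\big(p\sqrt{\log p}/(n\mu)\big).$$
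Thresholding recovers $S_*$ once this is below $1/(2s)$.

**Third range.** Here $t<2$. Let $z$ be uniform on $\{\pm1\}^p$, conditioned on its first $2s$ coordinates summing to zero. On these coordinates the covariance is $\frac{2s}{2s-1}(I-\mathbf 1\mathbf 1^T/(2s))$, and elsewhere it is the identity. All its $k$-sparse eigenvalues therefore lie in $\frac{2s}{2s-1}\,[1-t/2,\,1]$.

Let $x$ be the multiple of $z$ for which this interval becomes $[1-\zeta_{\rm id},\,1+\zeta_{\rm id}]$. Its entries are at most $\sqrt2$ in magnitude. By (11), for all large $n$ some sample satisfies Assumption 1.

Let $y$ be the average of the first $s$ features. Then $y$ is also minus the average of the next $s$ features. One dataset thus has two disjoint admissible bases, and no protocol outputs each of them with probability $2/3$. ∎
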